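# Near-Optimal Patrols against Any Number of Level-∞ Attackers in Green Security Games with Community Engagement

Claude

*Autonomous unpublished manuscript*

## Abstract

In the green security game with community engagement of Huang et al., the defender adapts her patrols to informants' tips, and level-∞ attackers respond to the resulting coverage frequencies. Their response is a fixed point that need not be unique, and to our knowledge no algorithm with a performance guarantee is known, even for one attacker. We study the patrol problem for a given set of informants, keeping the model's assumptions of correct tips, common attacker payoffs and no scheduling constraints. We (i) prove that, for $n$ targets, any number of attackers and any precision parameter, some optimal strategy mixes at most $n+1$ index rules, and that every mixture of index rules induces exactly one fixed point; (ii) give a polynomial-time approximation scheme which, when the defender's stake at each target is at most 1, loses at most $\varepsilon$ per expected tip plus any inverse-polynomial term; (iii) show that exact optimization is NP-hard already for one attacker, and give a fully polynomial additive scheme for that case.

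## 1 Introduction

Rangers who protect wildlife can patrol only a small part of their territory, so a tip from a local informant can decide whether an attack is stopped. Acting on tips also changes how often each location is patrolled, and poachers learn these frequencies. Huang, Shen, Zeng, Gu, Singh and Fang [11] captured this feedback with *level-∞ attackers*, whose strategy is a quantal response to the coverage that this same strategy induces.

Three difficulties arise in defending against such attackers. First, a defender strategy may admit several fixed points, so the value of the optimization problem may depend on an outcome that the defender cannot enforce. Second, with many attackers there are exponentially many combinations of tips, and all of them compete for the same resources. Third, the defender chooses the attack distribution along with her patrols, which makes the problem nonconvex. For one attacker, Huang et al. give a bi-level method whose outer level is left to a general-purpose solver. For several attackers they suggest sampling the tips. Neither comes with a guarantee.

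In this paper, we address all three difficulties for a given set of informants. Our first contribution is structural. An *index rule* covers the targets with the largest positive scores, where a target's score increases with the number of tips pointing to it. We show that a mixture of at most $n+1$ index rules is optimal, and that every such mixture has a unique fixed point (Theorem 4.1). The defender can therefore guarantee the optimal value without any assumption on equilibrium selection.

Our second and main contribution is an approximation scheme for any number of attackers, targets and resources (Theorem 5.2). Let $\mu$ be the expected number of tips, and scale the defender's stake at each target to at most 1. For fixed $\varepsilon>0$, we compute a strategy within $\varepsilon\mu+\xi$ of the optimum in time polynomial in the input length and $1/\xi$. The precision parameter may be written in binary. The degree of the polynomial depends on $\varepsilon$, but a fixed polynomial suffices for error $12\mu^{3/4}+\xi$. The main tool is a rounding lemma that repairs violations of the resource constraint while preserving every coverage probability exactly, so that the attackers have no reason to react.

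Finally, we classify the single-attacker case. It is NP-hard even with one informant and one resource (Theorem 5.1), and it can be solved to additive error $\xi$ in time polynomial in the input length and $1/\xi$.

## 2 Related Work and Background

Huang et al. [11] prove that level-∞ responses exist. For one attacker they also give a contraction condition, which implies uniqueness. It requires every tip-contingent coverage probability of target $i$ to be below $1/(n\lambda(R_i^a-P_i^a))$, and so rules out following a tip with certainty in large games. Later work studies a strategic informant [15] and community members who patrol against a best-responding poacher [16]. Without tips, the optimal strategy against quantal response [13] can be approximated efficiently [17].

For a *fixed* attack distribution, allocating patrols after tips resembles allocating goods after bids. Border [4] and later authors [2, 7] characterize the achievable allocation probabilities. Our decomposition into index rules by the ellipsoid method follows Cai, Daskalakis and Weinberg [6]. These results take the distribution of bids as given, whereas ours depends on the allocation.

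We borrow three further ideas. The uniqueness proof is a gross-substitutes argument, familiar from demand theory [3]. Enforcing capacity only in expectation is the ex ante relaxation of [1]. Guessing large probabilities and aggregating small ones is a standard device in approximation schemes [8, 14].

## 3 Model

We use the model of [11]. There are $n$ targets and $r\in[n]$ resources, which may be left idle. A randomized patrol is a point of
$$K=\{x\in[0,1]^n:\textstyle\sum_i x_i\le r\}.$$
An attack on target $i$ gives the defender $R_i^d>0$ if $i$ is covered and $P_i^d<0$ otherwise. The attacker correspondingly gets $P_i^a<0$ or $R_i^a>0$. We call $\alpha_i=R_i^d-P_i^d$ the *stake* at $i$, and scale the defender's payoffs so that all $\alpha_i\le1$. For a precision parameter $\lambda\ge0$, the quantal response to $x$ is
$$\mathrm{QR}_i(x)=\frac{e^{\ell_i(x_i)}}{\sum_j e^{\ell_j(x_j)}},\qquad \ell_i(x_i)=\lambda R_i^a-\beta_ix_i,\qquad \beta_i=\lambda(R_i^a-P_i^a).$$
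Let $\beta=\max_i\beta_i$. All inputs are rational and written in binary.

There are $m$ attackers, who act independently. Attacker $v$ attacks with probability $p_v$, at a target drawn from a common distribution $q$. Given the recruited informants $U$ and their information sharing intensities $w_{uv}$, an attack by $v$ is reported, with its target, with probability $w_v=1-\prod_{u\in U}(1-w_{uv})$. Thus $v$ is reported with probability $a_v=p_vw_v$, and the expected number of tips is $\mu=\sum_va_v$. An unreported attacker attacks with conditional probability $\tilde p_v=(p_v-a_v)/(1-a_v)$, taken to be 0 if $a_v=1$.

Let $V_0$ be the set of reported attackers, $N=|V_0|$, and $t_i$ the number of tips at target $i$. A defender strategy $\pi$ assigns a patrol $X\in K$ to every combination of tips, including the empty one. When the attackers use $q$, we write $\mathrm{MS}(\pi,q)=\mathbb E X$ for the marginal coverage and $\mathrm{DefEU}(\pi,q)$ for the defender's expected total payoff.

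### 3.1 Level-∞ Response Model

A *level-∞ response* to $\pi$ is a distribution $q$ with $q=\mathrm{QR}(\mathrm{MS}(\pi,q))$. One exists by Brouwer's theorem [11]. Let $\mathrm{OPT}$ be the largest value of $\mathrm{DefEU}(\pi,q)$ over all $\pi$ and all responses $q$ to $\pi$. This benchmark lets the defender choose among the fixed points.

Define
$$H=\sum_{v\in V_0}\tilde p_v,\qquad G_i=\alpha_i(t_i-Hq_i).$$
Then $0\le H\le N$, $|G_i|\le N$ and $\|G\|_1\le2N$. Given the tips, the expected number of attacks on $i$ is $t_i+q_i\sum_{v\notin V_0}\tilde p_v$. Hence, with $x=\mathbb EX$,
$$\mathrm{DefEU}(\pi,q)=L(q,x)+\mathbb E[G\cdot X],\qquad L(q,x)=\sum_iq_i\Big(P_i^d\sum_vp_v+\alpha_ix_i\sum_v\tilde p_v\Big).$$

For a random vector $W$ on a finite probability space and $x\in K$, let
$$\Gamma(W,x)=\max\{\mathbb E[W\cdot X]:X\in K\text{ always},\ \mathbb EX=x\}=\min_{\nu\in\mathbb R^n}\Big\{\nu\cdot x+\mathbb E\max_{y\in K}(W-\nu)\cdot y\Big\}.\tag{1}$$
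The second equality is linear programming duality. The value depends only on the law of $W$, and under any coupling,
$$|\Gamma(W,x)-\Gamma(W',x)|\le\mathbb E\|W-W'\|_1.\tag{2}$$
Put $F(q,x)=L(q,x)+\Gamma(G,x)$, where the tips are generated by $q$. Then
$$\mathrm{OPT}=\max_{x\in K}F(\mathrm{QR}(x),x).\tag{3}$$
The maximum is attained because $F$ is continuous, by (6) below.

## 4 The Structure of the Optimal Defender's Strategy

Responses need not be unique. Take two identical targets and one attacker who always attacks and is always reported, and let the defender cover the other target. The fixed-point equation is $q_1=1/(1+e^{-\beta(2q_1-1)})$, which has three solutions when $\beta>2$. We show that the defender can avoid such ambiguity at no cost.

An *index rule* is specified by real offsets $h_i(V_0)$. It gives target $i$ the index $\alpha_it_i-h_i(V_0)$ and covers the $r$ targets of largest positive index, or all targets of positive index if there are fewer than $r$. Ties are broken by target number. An *index strategy* is a mixture of index rules with fixed probabilities.

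**Theorem 4.1.**

(a) Every index strategy $\pi$ has exactly one level-∞ response $q^\circ$. Moreover, if $q=\mathrm{QR}(x)$ and $\|\mathrm{MS}(\pi,q)-x\|_1\le\gamma$, then $\|q^\circ-q\|_1\le2\beta\gamma$.

(b) $\mathrm{OPT}$ is attained by a mixture of at most $n+1$ index rules.

*Proof.* (a) Let $q^\circ$ be any response and $x^\circ=\mathrm{MS}(\pi,q^\circ)$. Assume $q^\circ\ne q$, and let $S=\{i:q_i^\circ>q_i\}$. Couple the tips under $q$ and $q^\circ$ so that $V_0$ is the same, and each tip either stays in place or moves from outside $S$ into $S$.

A move lowers the index of some $j\notin S$ and raises that of some $i\in S$. Lowering $j$ either changes nothing, or uncovers $j$ and covers at most one other target. Raising $i$ either changes nothing, or covers $i$ and uncovers at most one other target. So the number of covered targets cannot fall inside $S$ and cannot rise outside $S$. With $d_i=x_i^\circ-x_i$, taking expectations gives
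$$\sum_{i\in S}d_i\ge-\gamma,\qquad\sum_{i\notin S}d_i\le\gamma.$$
By the form of QR, there is a number $z$ with $\ln(q_i^\circ/q_i)=z-\beta_id_i$ for all $i$.

If $z\le0$, then $d_i<0$ for all $i\in S$, so each of these $d_i$ is at least $-\gamma$. Thus $\ln(q_i^\circ/q_i)\le\beta\gamma$ on $S$, and $\|q^\circ-q\|_1=2\sum_{i\in S}(q_i^\circ-q_i)\le2\beta\gamma$.

If $z>0$, then $d_i>0$ for all $i\notin S$, so each of these $d_i$ is at most $\gamma$. Thus $\ln(q_i/q_i^\circ)\le\beta\gamma$ outside $S$, and the same bound follows.

For uniqueness, take $q$ to be another response, $x=\mathrm{MS}(\pi,q)$ and $\gamma=0$.

(b) Let $x$ attain (3) and let $q=\mathrm{QR}(x)$. For each $\nu$, the index rule with offsets $\nu_i+\alpha_iq_iH$ maximizes $(G-\nu)\cdot y$ over $K$ for every combination of tips. These rules form a finite set $\mathcal I$ of maps from tips to patrols. By (1),
$$\Gamma(G,x)=\min_{\nu,z}\{\nu\cdot x+z:\ z+\nu\cdot\mathbb EX\ge\mathbb E[G\cdot X]\ \text{ for all }X\in\mathcal I\}.\tag{4}$$
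The dual of (4) asks for the best mixture of rules in $\mathcal I$ with marginal $x$. It has $n+1$ equality constraints, so a basic optimal solution uses at most $n+1$ rules. This mixture has response $q$ and utility $F(q,x)$. ∎

## 5 Defending against Level-∞ Attackers

In this section, we state the complexity results and then develop the algorithms. We first price the resources and discretize the attackers' response. We then treat many tips, few tips and a single attacker in turn.

### 5.1 Complexity Results

**Theorem 5.1.** Computing $\mathrm{OPT}$ to an additive error given in binary is NP-hard, even with one attacker, one informant, one resource and $\lambda=1$.

The proof, a reduction from Partition, is in Appendix A.

**Theorem 5.2.** Let the informants be given, let all stakes be at most 1, and let $\xi\in(0,1)$. There are deterministic algorithms that output an index strategy whose unique level-∞ response gives the defender at least

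(a) $\mathrm{OPT}-\varepsilon\mu-\xi$, for any fixed $\varepsilon\in(0,1]$;

(b) $\mathrm{OPT}-12\mu^{3/4}-\xi$;

(c) $\mathrm{OPT}-\xi$, if there is one attacker.

Each runs in time polynomial in the input length and $1/\xi$. The degree depends only on $\varepsilon$ in (a), and is an absolute constant in (b) and (c).

### 5.2 Pricing the Resources

We will construct patrols that sometimes use more than $r$ resources. The next lemma bounds the cost of repairing them without changing their marginals. The idea is that if many coverage probabilities are fractional, the shadow price of a resource barely fluctuates.

**Lemma 5.3.** Let $|W_i|\le B$ always, let $x\in K$, and put $s=\sum_ix_i(1-x_i)$.

(a) For every $x'\in K$, $|\Gamma(W,x)-\Gamma(W,x')|\le3B\|x-x'\|_1$.

(b) There is a random variable $\theta$ with the following properties. It has median 0, is a 1-Lipschitz function of $W$ in the maximum norm, and satisfies
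$$|\theta|\le2B,\qquad s\,\mathbb E|\theta|\le\mathbb E\|W\|_1.$$
If $Y$ is $[0,1]^n$-valued, $\mathbb EY=x$, and $\sum_iY_i\le r+D$ for a random variable $D$ of mean zero, then
$$\Gamma(W,x)\ge\mathbb E[W\cdot Y]-\mathbb E|\theta D|.$$

*Proof.* Dualizing the resource constraint in (1) shows that $\Gamma(W,x)$ is the minimum of
$$\nu\cdot x+\mathbb E\Big[r\vartheta+\sum_i(W_i-\nu_i-\vartheta)^+\Big]$$
over vectors $\nu$ and random variables $\vartheta\ge0$. Given an optimal $\nu$, take $\vartheta$ to be the positive part of the $(r+1)$-st largest entry of $W-\nu$, or 0 if $r=n$. This choice is optimal and 1-Lipschitz in $W$.

Subtract $\min\vartheta$ from $\vartheta$ and add it to every $\nu_i$. As $\sum_ix_i\le r$, the objective does not increase, and now $0\le\vartheta\le2B$. Hence $W_i-\vartheta\in[-3B,B]$. Moving each $\nu_i$ to the nearest point of this interval does not increase the objective either, since $0\le x_i\le1$. Using $z^+\ge zY_i$, we obtain for every $[0,1]^n$-valued $Y$ that
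$$\Gamma(W,x)\ge\mathbb E[W\cdot Y]+\mathbb E\Big[\vartheta\Big(r-\sum_iY_i\Big)\Big]+\nu\cdot(x-\mathbb EY).\tag{5}$$
Taking $Y$ optimal for $x'$, and then exchanging $x$ and $x'$, proves (a).

Let $\theta$ be $\vartheta$ minus a median of $\vartheta$. For $Y$ and $D$ as in (b), the last term of (5) vanishes, and the middle term is at least $-\mathbb E[\vartheta D]=-\mathbb E[\theta D]$.

It remains to bound $\mathbb E|\theta|$. Let $\zeta$ be the sign of $\theta$, with its value on $\{\theta=0\}$ chosen in $[-1,1]$ so that $\mathbb E\zeta=0$. Apply (5) to $Y_i=x_i-x_i(1-x_i)\zeta$. The middle term is at least $s\,\mathbb E[\vartheta\zeta]=s\,\mathbb E|\theta|$, while $\Gamma(W,x)-\mathbb E[W\cdot Y]\le\mathbb E\|W\|_1$. ∎

Targets drawn from $q$ and $q'$ can be coupled to differ with probability $\|q-q'\|_1/2$. Under this coupling the two versions of $G$ differ by at most $2\mu\|q-q'\|_1$ in expected $\ell_1$ norm. With (2) and Lemma 5.3(a), this gives
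$$|F(q,x)-F(q',x')|\le4m\big(\|q-q'\|_1+\|x-x'\|_1\big).\tag{6}$$

### 5.3 Discretizing the Attackers' Response

Fix $\gamma\le1/(16n)$ with $1/\gamma$ an integer. Here "polynomial" means polynomial in the input length and $1/\gamma$.

A *menu* for target $i$ is a finite set of rational pairs $(q_i,x_i)\in[0,1]^2$ with $q_i$ a multiple of $\gamma$. A *family* contains one menu per target. A *selection* takes one pair from each menu of a family, subject to $\sum_iq_i=1$ and $\sum_ix_i\le r$.

**Lemma 5.4.** In polynomial time one can list families of menus such that:

(a) every selection satisfies $\|q-\mathrm{QR}(x)\|_1\le6n\gamma$;

(b) for every $x^*\in K$, some selection has $\|x-x^*\|_1\le n\gamma$ and $\|q-\mathrm{QR}(x^*)\|_1\le n\gamma$.

**Lemma 5.5.** Given a rational $x\in K$, one can compute in polynomial time an index strategy whose response gives the defender at least $F(\mathrm{QR}(x),x)-9nm^3\gamma$.

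The proofs are in Appendices B and C. Let $F^*$ be the maximum of $F$ over all selections. Our task is now to find a selection with value close to $F^*$.

We use the following dynamic program three times. Suppose each target has polynomially many *options*. Each option consists of a menu pair, a constant number of statistics and a value. The statistics are multiples of $\gamma$, and the statistics and values are polynomially bounded. Round the values down to multiples of $\gamma$. Process the targets in order, and for each vector of partial sums of $q_i$, statistics and values, store a choice of options with the smallest exact $\sum x_i$. In polynomial time this finds, to within $n\gamma$, the highest-value selection whose summed statistics meet any given linear constraints.

### 5.4 Many Tips

Let $\bar H=\mathbb EH$, and define the value of a single target by
$$\varphi_i(q_i,x_i)=\max\big\{\mathbb E[\alpha_i(t_i-\bar Hq_i)f(t_i)]:\ f\text{ takes values in }[0,1],\ \mathbb Ef(t_i)=x_i\big\}.$$
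The count $t_i$ is a sum of independent Bernoulli variables with means $a_vq_i$. The maximum is attained by a nondecreasing threshold function $f_i$, so $\varphi_i$ is computable in polynomial time.

**Proposition 5.6.** For every distribution $q$ and every $x\in K$, $\ |\Gamma(G,x)-\sum_i\varphi_i(q_i,x_i)|\le6\mu^{3/4}$.

*Proof.* Both quantities lie in $[-\mu,\mu]$, which settles the case $\mu\le1$. Let $\mu>1$ and $W_i=\alpha_i(t_i-\bar Hq_i)$. Then $\mathbb E\|G-W\|_1\le\mathbb E|H-\bar H|\le\sqrt\mu$. Conditioning each $X_i$ on $t_i$ shows that $\Gamma(W,x)\le\sum_i\varphi_i$.

For the lower bound, apply Lemma 5.3(b) with $Y_i=f_i(t_i)$ and $D=\sum_i(Y_i-x_i)$. By (2), it suffices to prove $\mathbb E|\theta D|\le5\mu^{3/4}$. We already know that $s\,\mathbb E|\theta|\le2\mu$.

The Efron–Stein inequality [5, Theorem 3.1] bounds the variance of a function of independent inputs by half the sum of its expected squared changes when one input is resampled. Resampling attacker $v$ changes $\theta$ by at most 1, and changes it with probability at most $2a_v$. So $\operatorname{Var}\theta\le\mu$. A median lies within one standard deviation of the mean, so $\mathbb E\theta^2\le2\mu$.

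Bin counts of independently thrown balls are negatively associated [9]. That is, for nonnegative functions $g_i$ that are all nondecreasing or all nonincreasing, $\mathbb E\prod_ig_i(t_i)\le\prod_i\mathbb Eg_i(t_i)$. We also have $\operatorname{Var}Y_i\le x_i(1-x_i)$, and $e^z\le1+z+z^2$ for $|z|\le1$. It follows that
$$\mathbb ED^2\le s,\qquad\mathbb Ee^{cD}\le e^{c^2s}\quad(|c|\le1).$$
If $s\le1$, Cauchy–Schwarz gives $\mathbb E|\theta D|\le\sqrt{2\mu}$. If $s>1$, then $\mathbb E\cosh(D/\sqrt s)\le e$, so $\mathbb ED^4\le24(e-1)s^2\le49s^2$. Hölder's inequality then gives
$$\mathbb E|\theta D|\le(\mathbb E|\theta|)^{1/2}(\mathbb E\theta^2)^{1/4}(\mathbb ED^4)^{1/4}\le(2\mu/s)^{1/2}(2\mu)^{1/4}(7s)^{1/2}<5\mu^{3/4}.\qquad∎$$

The function $L+\sum_i\varphi_i$ is a sum over targets. The dynamic program therefore finds a selection with
$$F(q,x)\ge F^*-12\mu^{3/4}-n\gamma.\tag{7}$$

### 5.5 Few Tips

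The error $12\mu^{3/4}$ is at most $\varepsilon\mu$ unless $0<\mu<\mu_0:=(12/\varepsilon)^4$, which we now assume. Here individual tips may compete for the last resource, so we need a finer relaxation. Set
$$J=\lceil17\mu_0/\varepsilon\rceil,\qquad\delta=J^{-14},\qquad\mathcal E=\{1\le N\le J\}.$$
Note that $J\ge\max(9,\mu)$ and $0<\Pr[\mathcal E]\le\mu$. Let $H_J$ be $H$ with every $\tilde p_v$ rounded down to a multiple of $1/J$, and put
$$W_i=\alpha_i(t_i-H_Jq_i)\mathbf 1_{\mathcal E}.$$
Then $|W_i|\le J$ and $\|W\|_1\le2N\mathbf 1_{\mathcal E}$. Since $\mathbb E[N\mathbf 1_{N>J}]\le\mathbb E[N(N-1)]/J\le\mu^2/J$,
$$\mathbb E\|G-W\|_1\le(\mu+2\mu^2)/J.\tag{8}$$

We give each target $i$ a label $c(i)$. There are $1/\delta$ *heavy* labels, each used at most once. There are $2J^2$ *light* labels $(j,o)\in[J^2]\times\{0,1\}$, available only to targets with $q_i\le\delta$. We write $o_i$ for the bit in the label of a light target. Intuitively, $j$ records how often a tip at the target is followed, and $o_i$ records whether the target is usually covered.

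Let $Q_c$ be the total attack probability of the targets labeled $c$, and $N_c$ the number of tips at them. The *context* is $C=(H_J,(N_c)_c)$ on $\mathcal E$, and $C=\bot$ otherwise. The number of contexts depends only on $\varepsilon$. Given $C\ne\bot$, the $N_c$ tips of label $c$ fall independently on its targets with probabilities $q_i/Q_c$.

A *plan* consists of a selection, a labeling, and numbers $f_c(C),b_i(C)\in[0,1]$. With $A_i=\mathcal E\cap\{t_i\ge1\}$, it defines the relaxed patrol
$$Y_i=\begin{cases}f_{c(i)}(C)&\text{on }A_i,\\ b_i(C)&\text{otherwise.}\end{cases}$$
Let $\lceil\cdot\rceil_\gamma$ denote rounding up to a multiple of $\gamma$. The plan is *admissible* if:

- (P1) $\sum_i\lceil\mathbb E[Y_i\mid C]\rceil_\gamma\le r$ in every context of positive probability;
- (P2) $|\mathbb EY_i-x_i|\le2\mu q_i/J^2+2n\gamma$ for every target;
- (P3) $|\mathbb E[Y_i\mid\mathcal E]-o_i|\le3/4$ for every light target.

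**Lemma 5.7.** Every admissible plan satisfies $\Gamma(W,x)\ge\mathbb E[W\cdot Y]-10\mu/J-6Jn^2\gamma$.

**Lemma 5.8.** Every selection extends to an admissible plan whose numbers $f_c(C),b_i(C)$ are multiples of $\gamma$ and which satisfies $\mathbb E[W\cdot Y]\ge\Gamma(W,x)-\mu/J-4mn\gamma$.

The proofs are in Appendices D and E. Once $Q$ and $f$ are fixed, the law of $(C,W_i,Y_i)$ depends only on the choices made for target $i$. This lets us search over plans.

> **Algorithm 1: Find a selection when tips are few**
>
> 1. Enumerate the families of menus, the probability vectors $Q$ and the tables $f$, where the entries of $Q$ and $f$ are multiples of $\gamma$.
> 2. For each target, list all options consisting of a menu pair, a permitted label $c$ with $q_i\le Q_c$, and a vector $b_i(\cdot)$ of multiples of $\gamma$. Require $q_i=Q_c$ if $c$ is heavy. Discard options that violate (P2) or (P3).
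> 3. Use the dynamic program to maximize $L(q,x)+\mathbb E[W\cdot Y]$, subject to (P1), the label masses being $Q$, and each heavy label being used at most once.
> 4. Return the selection of the best plan found.

For fixed $\varepsilon$, all these tables and the vector of statistics have constant dimension, so the algorithm is polynomial. By (2), (8) and the two lemmas, its output satisfies
$$F(q,x)\ge F^*-\frac{(13+4\mu)\mu}{J}-O(Jmn^2\gamma)\ge F^*-\varepsilon\mu-O(Jmn^2\gamma).\tag{9}$$

### 5.6 A Single Attacker

With one attacker, the resource constraints can be described exactly by a constant number of sums.

**Lemma 5.9.** If $m=1$, a selection with $F(q,x)\ge F^*-O(n\gamma)$ can be found in polynomial time.

The proof is in Appendix F.

*Proof of Theorem 5.2.* By (3), (6) and Lemma 5.4, $F^*\ge\mathrm{OPT}-8mn\gamma$, and every selection satisfies $F(\mathrm{QR}(x),x)\ge F(q,x)-24mn\gamma$.

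For (b), find a selection satisfying (7). For (a), do the same if $\mu=0$ or $\mu\ge\mu_0$, and otherwise use (9). For (c), use Lemma 5.9. In each case, apply Lemma 5.5 to the resulting $x$.

The errors involving $\gamma$ total $O(Jm^3n^2\gamma)$, where we put $J=1$ if Algorithm 1 is not used. Choosing $\gamma$ as a sufficiently small multiple of $\xi/(Jm^3n^2)$ completes the proof. ∎

## 6 Discussion and Conclusion

We showed that, for a given set of informants, the optimal patrol against level-∞ attackers has a short description, induces a unique response, and can be approximated in polynomial time for any number of attackers.

For one attacker this also solves the recruitment stage. The defender can always discard tips at random, so the informants with the largest intensities are optimal, as noted in [11]. With many attackers, a constant recruitment budget can be handled by enumeration. We do not address general budgets.

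The degree of the polynomial in Theorem 5.2(a) is very large, so that part classifies the problem and does not supply a practical algorithm. We report no experiments. Uniqueness also does not imply that the level-$\kappa$ iteration converges: the oscillating example in [11] is an index strategy.

For future work, the main question is whether a fully polynomial scheme exists for many attackers. It would also be useful to treat many informant-aware attackers, each of whom responds to his own probability of being caught.

# Appendix

## A Proof of Theorem 5.1

Partition asks whether given positive integers can be split into two parts of equal sum, and is NP-hard [12]. We may assume that there are at least four integers, all within a factor 2 of each other. Indeed, given $z_1,\dots,z_j$ with $j\ge2$, put $z_0=1+\sum_iz_i$, and use the numbers $z_0+z_i$ together with $j$ copies of $z_0$.

Divide the integers by their total $\Sigma$ to obtain sizes $s_i\le1/2$ that sum to 1. Define
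$$\omega=\tfrac12\min_is_i\le\tfrac18,\qquad Z^*=\tfrac34+2\omega,\qquad\chi=\frac1{2Z^*\ln2},\qquad A=\chi(1+2\omega),\qquad c=\frac{1+A(1-\ln2)}{\chi(1+\ln2)}.$$
Then $0.7<\chi<1$, $A<1$, $c\chi>0.59$ and $1/2<c<2$.

**The game.** We first allow irrational, zero and unscaled payoffs. The attacker always attacks and is reported with probability $1/2$, and $r=\lambda=1$. There are two kinds of targets:

- Each size $s_i$ gives an *item* with $R_i^d=1$, $P_i^d=0$, $R_i^a=\ln(s_i/\omega)$ and $\beta_i=2/(\chi s_i)$. Thus $P_i^a<0<R_i^a$.
- Two *anchors* have $R^d=0$, $P^d=-c/\omega$ and $R^a=P^a=0$.

Sums below run over items. For a marginal $x$, put $y_i=e^{-\beta_ix_i}$ and $Z=2\omega+\sum_is_iy_i$. The quantal response is $q_i=s_iy_i/Z$ on items and $\omega/Z$ on each anchor.

**An upper bound.** Conditional on a tip, item $i$ contributes at most $\min(q_i,2x_i)$, and the anchors contribute at most 0. Conditional on no tip, the payoff is $-2c/Z$ plus the gain from one resource. That gain is $c/Z$ at an anchor and $q_i\le c/Z$ at an item. Therefore
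$$2\,\mathrm{DefEU}\le\sum_is_i\min\big(y_i/Z,\ \chi\ln(1/y_i)\big)-c/Z.\tag{10}$$
Let $u>0$ solve $\chi ue^u=1/Z$, and put $y=e^{-u}$. The two terms of the minimum are equal at $y_i=y$. For $z\in(0,1]$ define
$$\Delta(z)=\chi u\frac{1-z}{1-y}-\min\big(z/Z,\ \chi\ln(1/z)\big).$$
For $z\le y$, we have $\Delta(z)\ge\chi(y-z)$, since $u\ge1-y$. On $[y,1]$, the function $\Delta$ vanishes at both ends and has second derivative at most $-\chi$, so $\Delta(z)\ge\frac\chi2(z-y)(1-z)$. In both cases,
$$\Delta(z)\ge\tfrac14\chi(1-y)\operatorname{dist}(z,\{y,1\}).\tag{11}$$
Substituting $\sum_is_iy_i=Z-2\omega$ shows that the right side of (10) equals $\Psi(u)-\sum_is_i\Delta(y_i)$, where
$$\Psi(u)=\frac{Au}{1-e^{-u}}-\frac1{e^u-1}-c\chi ue^u.$$
The choice of $c$ gives $\Psi'(\ln2)=0$. The expansion
$$\frac{u}{1-e^{-u}}=1+\frac u2+\sum_{j\ge1}\frac{2u^2}{u^2+4\pi^2j^2}$$
shows that this function has second derivative at most $\sum_j1/(\pi^2j^2)=1/6$. The middle term of $\Psi$ is concave, and $(ue^u)''\ge2$. Hence $\Psi''\le1/6-2c\chi<-1$. With $\Psi^*=\Psi(\ln2)$, we conclude that
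$$2\,\mathrm{DefEU}\le\Psi^*-\tfrac12(u-\ln2)^2-\sum_is_i\Delta(y_i).\tag{12}$$

**If a partition exists.** Let $\sum_{i\in I}s_i=1/2$. The defender follows tips at anchors and at items in $I$, stays idle after other tips, and covers an anchor when there is no tip. Then $x_i=q_i/2$ on $I$ and $x_i=0$ on other items. Taking $y_i=1/2$ on $I$ and $y_i=1$ elsewhere gives $Z=Z^*$ and solves the fixed-point equation. Here (10) is tight, $u=\ln2$, and all $\Delta(y_i)=0$. So $2\,\mathrm{OPT}=\Psi^*$.

**If no partition exists.** Suppose $2\,\mathrm{DefEU}\ge\Psi^*-\eta$, with $\eta$ below a small absolute constant. By (12), $y=1/2+O(\sqrt\eta)$ and $Z=Z^*+O(\sqrt\eta)$. By (11) and (12), $\sum_is_i\operatorname{dist}(y_i,\{y,1\})=O(\eta)$. Let $I$ contain the items with $y_i$ closer to $y$ than to 1. Then
$$Z=2\omega+1-(1-y)\sum_{i\in I}s_i+O(\eta),$$
so $\sum_{i\in I}s_i=1/2+O(\sqrt\eta)$, with absolute constants. Every subset sum differs from $1/2$ by at least $1/(2\Sigma)$. Hence $2\,\mathrm{OPT}\le\Psi^*-\Omega(\Sigma^{-2})$.

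**Rational payoffs.** Move every payoff by at most $\eta'$ to a rational number with the required strict sign. Each $\mathrm{QR}(x)$ changes by $O(\eta')$ in $\ell_1$ norm. The defender's payoffs are $O(1/\omega)=O(n)$, and the proof of (6) allows zero payoffs. By (3) and (6), OPT changes by $O(n\eta')$. A sufficiently small $\eta'$ of order $1/(n\Sigma^2)$ preserves the gap and needs polynomially many bits. Finally, rescale the defender's payoffs so that the stakes are at most 1. ∎

## B Proof of Lemma 5.4

Let $\mathcal X=\gamma\mathbb Z\cap[0,1]$ and $\mathcal S=\gamma\mathbb Z\cap[-1/\gamma,0]$. We make one family for each number $u=\ell_j(z)-\sigma$ with $j\in[n]$, $z\in\mathcal X$ and $\sigma\in\mathcal S$.

In this family, $x_i$ ranges over $\mathcal X$ and, if $\lambda>0$, also over the points of $[0,1]$ with $\ell_i(x_i)-u\in\mathcal S$. Put $y_i=e^{\ell_i(x_i)-u}$. Pair $x_i$ with all $q_i\in\mathcal X$ within $2\gamma$ of $y_i$, and with none farther than $3\gamma$. This requires evaluating the exponential only to precision $O(\gamma)$, and only when its argument lies in $[-1/\gamma,1]$.

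(a) A selection has $\|q-y\|_1\le3n\gamma$. Also $\|y-\mathrm{QR}(x)\|_1=|\sum_iy_i-1|\le3n\gamma$.

(b) Let $q^*=\mathrm{QR}(x^*)$, so that $\ln q_i^*=\ell_i(x_i^*)-u^*$ for some $u^*$. Let $z_i$ be $x_i^*$ rounded down to $\mathcal X$, and let $\sigma_i$ be the least element of $\mathcal S$ that is at least $\ln q_i^*$. Call $i$ *visible* if $\sigma_i>-1/\gamma$. Some target is visible because $e^{-1/\gamma}\le\gamma<1/n$. Choose the family with
$$u=\min_{i\text{ visible}}\{\ell_i(z_i)-(\sigma_i-\gamma)\}.$$
Each term is at least $\ell_i(x_i^*)-\ln q_i^*$, so $u\ge u^*$.

Let $x_i$ be the least number $z\ge z_i$ with $\ell_i(z)-u\le\sigma_i$. The number $x_i^*$ qualifies, so $z_i\le x_i\le x_i^*$. Either $x_i=z_i$, or $\lambda>0$ and $\ell_i(x_i)-u=\sigma_i$. Thus $x_i$ is one of the permitted values.

For visible $i$, both $\ln y_i$ and $\ln q_i^*$ lie in $[\sigma_i-\gamma,\sigma_i]$. For other $i$, both are at most $-1/\gamma$. In either case $|y_i-q_i^*|\le\gamma$. Round $q^*$ to a probability vector $q\in\mathcal X^n$, moving each entry by at most $\gamma$. Then $(q,x)$ is the required selection. ∎

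## C Proof of Lemma 5.5

For a fixed strategy $\pi$, coupling all attackers' targets gives
$$\|\mathrm{MS}(\pi,q)-\mathrm{MS}(\pi,q')\|_1\le nm\|q-q'\|_1,\qquad|\mathrm{DefEU}(\pi,q)-\mathrm{DefEU}(\pi,q')|\le m^2\|q-q'\|_1.\tag{13}$$
Compute a rational distribution $q$ with $\|q-\mathrm{QR}(x)\|_1\le\gamma/(1+\beta)$. Round every $\tilde p_v$ down to a multiple of $\gamma$, and let $H'$ and $G'$ be the resulting versions of $H$ and $G$. Then $\mathbb E\|G-G'\|_1\le m\gamma$.

We solve (4) with $H'$ and $G'$. For a given $\nu$, a most violated constraint belongs to the index rule with offsets $\nu_i+\alpha_iq_iH'$. Its coefficients can be computed exactly as follows.

The pair $(N,H')$ takes polynomially many values, and its law is obtained by adding the attackers one at a time. Given this pair, $t$ is multinomial. For each $i$ and each value of $t_i$, we need the probability that fewer than $r$ targets outrank $i$. As in [11, Algorithm 2], this is computed by processing the other targets in order, recording the number of tips used and the number of targets that outrank $i$. The resulting coefficients have polynomial encoding length, independently of $\nu$.

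For a linear program with a finite optimum, a polynomial-time separation oracle and constraints of polynomial encoding length, the ellipsoid method finds in polynomial time a basic optimal dual solution supported on constraints returned by the oracle [10, Section 6.5]. We obtain an index strategy $\pi$ with $\mathrm{MS}(\pi,q)=x$ and, using (2) and (6),
$$\mathrm{DefEU}(\pi,q)\ge F(q,x)-2m\gamma\ge F(\mathrm{QR}(x),x)-6m\gamma.$$
By (13), $\|\mathrm{MS}(\pi,\mathrm{QR}(x))-x\|_1\le nm\gamma/(1+\beta)$. By Theorem 4.1(a), the response $q^\circ$ is within $2nm\gamma$ of $\mathrm{QR}(x)$, and hence within $3nm\gamma$ of $q$. Applying (13) again proves the lemma. ∎

## D Proof of Lemma 5.7

Until the last paragraph, all expectations are conditional on $\mathcal E$. Let $y=\mathbb EY$, which lies in $K$ by (P1), and let $s=\sum_iy_i(1-y_i)$. Put
$$D=\sum_iY_i-\mathbb E\Big[\sum_iY_i\Bigm| C\Big].$$
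Then $\mathbb ED=0$ and $\sum_iY_i\le r+D$. Take $\theta$ from Lemma 5.3(b), applied to $W$ and $y$. It satisfies $|\theta|\le2J$ and $s\,\mathbb E|\theta|\le2J$. We show that $\mathbb E|\theta D|\le4/J$.

For heavy $i$, $Y_i$ is a function of $C$. For light $i$,
$$Y_i=b_i(C)+t_i\big(f_{c(i)}(C)-o_i\big)+\rho_i,$$
where
$$\rho_i=\mathbf 1_{t_i\ge1}\big(o_i-b_i(C)\big)-(t_i-1)^+\big(f_{c(i)}(C)-o_i\big).$$
The sum of the first two terms over all light targets is a function of $C$. With $\rho=\sum_{i\text{ light}}\rho_i$, we therefore have $D=\rho-\mathbb E[\rho\mid C]$. Since $|\rho_i|\le t_i$, it follows that $|D|\le2J$ and $\mathbb E|D|\le2\mathbb E|\rho|$.

If $s>J^3$, then $\mathbb E|\theta D|\le2J\cdot2J/s\le4/J$.

If $s\le J^3$, we bound $\mathbb E|\rho|$ in three parts.

1. The terms containing $(t_i-1)^+$ contribute at most $\sum_{i\text{ light}}\binom J2q_i^2\le J^2\delta/2$.
2. The other terms of light targets with $Q_{c(i)}<\sqrt\delta$ contribute at most the expected number of tips at these targets. This is at most $J\cdot2J^2\sqrt\delta$.
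3. For each remaining light target, $\Pr[t_i\ge1\mid C]\le Jq_i/Q_{c(i)}\le J\sqrt\delta\le1/2$. Hence $\Pr[t_i\ge1\mid C]\le2J\sqrt\delta\Pr[t_i=0\mid C]$. Since $Y_i=b_i(C)$ when $t_i=0$,
$$\mathbb E\big[\mathbf 1_{t_i\ge1}|o_i-b_i(C)|\big]\le2J\sqrt\delta\;\mathbb E|o_i-Y_i|=2J\sqrt\delta\,|o_i-y_i|\le8J\sqrt\delta\,y_i(1-y_i).$$
The last step uses (P3).

As $\sqrt\delta=J^{-7}$ and $J\ge9$, the total is at most $J^{-12}/2+2J^{-4}+8J^{-6}s\le9J^{-3}$. Thus $\mathbb E|\theta D|\le36/J^2\le4/J$.

By Lemma 5.3(b), on $\mathcal E$ we can replace $Y$ by a $K$-valued patrol with the same conditional mean, losing at most $4/J$ in conditional value. Outside $\mathcal E$, $Y=b(\bot)$ already lies in $K$ by (P1). Returning to unconditional expectations and using $\Pr[\mathcal E]\le\mu$, we get
$$\Gamma(W,\mathbb EY)\ge\mathbb E[W\cdot Y]-4\mu/J.$$
By (P2), $\|\mathbb EY-x\|_1\le2\mu/J^2+2n^2\gamma$. Lemma 5.3(a) with $B=J$ finishes the proof. ∎

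## E Proof of Lemma 5.8

Let $X$ attain $\Gamma(W,x)$. Give distinct heavy labels to the targets with $q_i>\delta$. For any other target, put
$$z_i=\frac{\mathbb E[X_i\mathbf 1_{A_i}]}{\mu q_i}\in[0,1].$$
Give it a light label $(j,o)$ with $z_i\in[(j-1)/J^2,\,j/J^2]$ and with $o$ an integer nearest to $\mathbb E[X_i\mid\mathcal E]$. Define
$$b_i(C)=\mathbb E[X_i\mid C,\text{ not }A_i],\qquad f_c(C)=\frac{\sum_{i:c(i)=c}\mathbb E[X_i\mathbf 1_{A_i}\mid C]}{\sum_{i:c(i)=c}\Pr[A_i\mid C]}.$$
Undefined ratios are taken to be 0. By construction,
$$\mathbb E\Big[\sum_iY_i\Bigm|C\Big]=\mathbb E\Big[\sum_iX_i\Bigm|C\Big]\le r.$$

Outside $A_i$, the weight $W_i$ is a function of $C$, and $X_i$ and $Y_i$ have the same mean given $C$. So this event contributes equally to their marginals and to their values. For heavy targets the same holds on $A_i$. It remains to compare $X_i$ and $Y_i$ on $A_i$ for light targets with $q_i>0$.

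Fix a light label $c$, and put $z_i'=\mathbb E[Y_i\mathbf 1_{A_i}]/(\mu q_i)$ for its targets. By the definition of $f_c$, the numbers $z_i'$ and $z_i$ have the same $q$-weighted average within the label. On $\mathcal E$ we have $\mathbb E[t_i\mid C]=N_cq_i/Q_c$. So $\mathbb E[f_c(C)t_i\mathbf 1_{\mathcal E}]=\mu q_i\bar z$ for a number $\bar z$ that depends only on $c$. Moreover,
$$0\le\mu q_i(\bar z-z_i')\le\mathbb E(t_i-1)^+\le\mu^2q_i^2/2.$$
The $z_i'$ thus lie in an interval of length $\mu\delta/2\le J^{-2}$. The $z_i$ also lie in an interval of length $J^{-2}$. Since the averages agree, $|z_i-z_i'|\le2J^{-2}$, and therefore
$$|\mathbb EY_i-x_i|\le2\mu q_i/J^2.$$
On $A_i$ we have $|W_i-\alpha_i|\le(t_i-1)+Jq_i$. Consequently
$$\mathbb E[W_i(X_i-Y_i)]\le\mu q_i\big(2J^{-2}+\mu\delta/2+J\delta\big)\le\mu q_i/J.$$
Summing gives $\mathbb E[W\cdot Y]\ge\Gamma(W,x)-\mu/J$. For light targets, $|\mathbb E[Y_i-X_i\mid\mathcal E]|\le\Pr[A_i\mid\mathcal E]\le J\delta\le1/8$, so $|\mathbb E[Y_i\mid\mathcal E]-o_i|\le5/8$.

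Finally, multiply every $b_i(C)$ and $f_c(C)$ by $1-n\gamma$ and round down to a multiple of $\gamma$. The expected load in each context is now at most $r-n\gamma$, which gives (P1). Each $Y_i$ changes by at most $2n\gamma\le1/8$, which gives (P2) and (P3). The value changes by at most $2n\gamma\,\mathbb E\|W\|_1\le4mn\gamma$. ∎

## F Proof of Lemma 5.9

Let $b\in K$ be the patrol without a tip, and $X^{(j)}\in K$ the patrol after a tip at $j$. Put
$$g_i=q_iX_i^{(i)},\qquad g_i'=\sum_{j\ne i}q_jX_i^{(j)}.$$
A tip arrives with probability $\mu$. So
$$\mathbb EX_i=(1-\mu)b_i+\mu(g_i+g_i'),\qquad\mathbb E[G\cdot X]=\mu\sum_i\alpha_i\big(g_i-\tilde p_1q_i(g_i+g_i')\big).\tag{14}$$
We claim that nonnegative vectors $g,g'$ arise from some patrols exactly when
$$g_i\le q_i,\qquad g_i'\le1-q_i,\qquad\sum_i(g_i+g_i')\le r,\tag{15}$$
and
$$\sum_{i\in S}(g_i'+q_i)+\sum_{i\notin S}g_i\le r\quad\text{for all }S\subseteq[n]\text{ with }|S|=r.\tag{16}$$

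We use a flow argument, as in [7]. Tip $j$ has supply $rq_j$. It is joined by edges of capacity $q_j$ to the demand $g_j$ and to the demands $g_i'$ for $i\ne j$. By the max-flow min-cut theorem, all demands can be met exactly when, for all $S,S'\subseteq[n]$,
$$\sum_{i\in S}g_i'+\sum_{i\in S'}g_i\le\sum_jq_j\min\big(r,\ |S\setminus\{j\}|+\mathbf 1_{j\in S'}\big).$$
The conditions (15) are clearly necessary, and they imply this inequality whenever $|S|\ne r$. If $|S|=r$, the right side is $r-\sum_{i\in S\setminus S'}q_i$. Since $g_i\le q_i$, the strongest inequality has $S'=[n]\setminus S$, and this is (16). The claim follows.

Rounding $b,g,g'$ down to multiples of $\gamma$ preserves all constraints. It changes each marginal by at most $2\gamma$ and the value by at most $2n\gamma$. For such rounded vectors satisfying (15), condition (16) holds exactly when some multiple $\tau\in[0,1]$ of $\gamma$ satisfies
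$$\sum_i\big[g_i+(g_i'+q_i-g_i-\tau)^+\big]\le r(1-\tau).\tag{17}$$
This is because the sum of the $r$ largest entries of a vector $z$ equals $\min_\tau\{r\tau+\sum_i(z_i-\tau)^+\}$, with the minimum attained at the $r$-th largest entry.

Enumerate $\tau$ and the family of menus. An option for target $i$ is a menu pair together with multiples $b_i,g_i,g_i'\in[0,1]$ of $\gamma$. We require the first two conditions of (15), and that the marginal in (14) be within $2\gamma$ of $x_i$. The dynamic program maximizes $L(q,x)+\mathbb E[G\cdot X]$ subject to $\sum_ib_i\le r$, the last condition of (15), and (17).

The value found is at least $F^*-3n\gamma$. It comes from a feasible strategy whose marginal is within $2n\gamma$ of $x$ in $\ell_1$ norm. By Lemma 5.3(a) with $B=1$, the selection has $F(q,x)\ge F^*-9n\gamma$. ∎
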